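# Optimal Sample Compression for Boosting with Small Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting combines hypotheses that are trained one after another. Known ways of describing the result by training examples have size that either grows with the training set or is exponential in the VC-dimension $d$ of the base class. We show that, whenever a $\gamma$-weak learner exists, a voting classifier with margins $\gamma$ on the whole training set can be rebuilt from
$$O\left(\frac{d}{\gamma^2}+\frac{d^2}{\gamma}\ln^2\frac d\gamma\right)$$
examples and bits. For $\gamma\le 1/(d\ln^2 d)$ this is $O(d/\gamma^2)$, which is optimal up to a constant factor unless $\gamma$ is exponentially small in $d$. In this range, compression thus matches the sample complexity of weak-to-strong learning, as the Boosting analogue of the sample compression conjecture would predict. The same bound holds for approximating any convex combination of base hypotheses to accuracy $\gamma$ on every training point.

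## 1 Introduction

A Boosting algorithm builds an accurate classifier by taking a vote among many inaccurate ones (Schapire, 1990; Freund and Schapire, 1997). Each voter is trained on its own reweighting of the data, which depends on the voters before it. Da Cunha, Høgsgaard and Larsen (2024) determined the price of breaking this dependence. Outside some extreme parameter ranges, and up to logarithmic factors, Boosting on $m$ examples with $p$ rounds of $t$ parallel calls needs $p\ln t\approx d\ln(m)/\gamma^2$.

Their algorithm trains every voter on a small subsample, and different voters use different subsamples. This raises a question about the final classifier, however it is computed: *how many training examples are needed to rebuild it?* Freund (1995) already used descriptions of this kind to explain why Boosting generalizes. In this work we determine their optimal size when the advantage is small.

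**Weak-to-Strong Learning.** Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ be a nonempty class of VC-dimension at most $d$, where $d\ge1$. A finite set $S\subseteq\mathcal X$ with labels $c\colon S\to\{-1,1\}$ is *$\gamma$-weakly learnable* if, under every distribution on $S$, some $h\in\mathcal H$ has error at most $1/2-\gamma$. A *linear classifier* is a finite convex combination $g$ of hypotheses from $\mathcal H$, and its *margin* at $x$ is $c(x)g(x)$. The worst-case sample complexity of reaching constant error from a $\gamma$-weak learner is $\Theta(d/\gamma^2)$, provided $\gamma$ is not exponentially small in $d$ (Larsen and Ritzert, 2022).

**Sample Compression.** Following Littlestone and Warmuth (1986), a *message* for $S$ consists of a subset $Z\subseteq S$ and a bit string. Its *size* is $|Z|$ plus the length of the string. A *decoder* maps messages to functions on $\mathcal X$. It may depend on $\mathcal H$ and on the accuracy parameter, but not on $S$.

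The sample compression conjecture of Floyd and Warmuth (1995) says that, when $c$ agrees with a single hypothesis of $\mathcal H$, messages of size $O(d)$ suffice to recover all labels of $S$. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) recently obtained $O(d^2\ln^2 d)$. For weakly learnable training sets, the corresponding target is $O(d/\gamma^2)$.

Earlier methods are far from this target because they describe the voters separately. AdaBoost uses $O(\gamma^{-2}\ln m)$ voters, where $m=|S|$, and each can be trained on $O(d/\gamma^2)$ examples. The argument of Moran and Yehudayoff replaces $\ln m$ by $2^{O(d)}$. Applying the scheme of Cai et al. to each voter gives $\tilde O(d^2\gamma^{-2}\min\{\ln m,2^d\})$.

The number of voters really can be exponential. Take hypotheses $h_1,\dots,h_{4K}$ and one point for each $K$-subset $x\subseteq[4K]$, and let $h_i$ err on $x$ exactly when $i\in x$. The VC-dimension is at most $1+\log_2K$, and the uniform vote has margins $1/2$. Yet any $K$ of the hypotheses err on a common point. A polynomial bound must therefore let the same examples describe many voters at once.

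**Our Contributions.** Our main result gives such a description.

**Theorem 1.1.** *For every $\mathcal H$ of VC-dimension at most $d$ and every $0<\gamma\le1/2$, there is a decoder with the following property. Every $\gamma$-weakly learnable training set has a message of size*
$$O\left(\frac{d}{\gamma^2}+\frac{d^2}{\gamma}\ln^2\frac d\gamma\right)$$
*that is decoded to a linear classifier with all margins at least $\gamma$.*

To our knowledge, this is the first bound that is polynomial in $d$ and $1/\gamma$ and independent of $m$. The first term is necessary.

**Theorem 1.2.** *For every $0<\gamma\le1/5$ and every integer $d\ge16\log_2(1/\gamma)$, there is a class of VC-dimension at most $d$ for which any decoder that recovers the labels of all $\gamma$-weakly learnable training sets needs messages of size $\Omega(d/\gamma^2)$.*

The optimal size is thus $\Theta(d/\gamma^2)$ throughout the range $2^{-d/16}\le\gamma\le1/(d\ln^2d)$. If the decoder may output an arbitrary classifier, size $O(d/\gamma^2)$ is also attained whenever $\gamma\le1/\ln^3m$.

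**Theorem 1.3.** *In the setting of Theorem 1.1, there is a decoder that recovers the labels of every $\gamma$-weakly learnable training set of size $m\ge2$ from a message of size $O(d/\gamma^2+(d/\gamma)\ln^3m)$.*

We do not resolve the original conjecture. For constant $\gamma$, Theorem 1.1 has the same order as the bound of Cai et al. (2026). We claim no novelty for the realizable case, and our argument for it may overlap with theirs. Our proof does not use their result.

**Other Related Work.** Da Cunha, Larsen and Ritzert (2024) analyze Boosting through randomized compression schemes whose size grows with $m$. Hanneke, Kontorovich and Sadigurschi (2019) extend the scheme of Moran and Yehudayoff to real-valued classes, with a bound depending on a dual dimension. Alon et al. (2021) and da Cunha, Larsen and Zou (2026) study the $\gamma$-VC dimension, which governs the sample complexity for a fixed base class.

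Our proof uses several familiar ideas. The minimax theorem enters as in Moran and Yehudayoff (2016), and sampling from a self-consistent distribution resembles Blum and Mansour (2007). We also use exponential weights (Littlestone and Warmuth, 1994) and the conversion of mistake bounds into compression (Floyd and Warmuth, 1995). The last stage draws on online chaining (Gaillard and Gerchinovitz, 2015) and multiscale entropy regularization (Bubeck et al., 2018).

## 2 Upper Bound

We prove Theorem 1.1 through a statement that involves no labels.

**Theorem 2.1.** *For every $0<\varepsilon\le1/2$, Algorithm 1 is a decoder with the following property. For every finite $S\subseteq\mathcal X$ and every linear classifier $f$, some message of size $O(d/\varepsilon^2+(d^2/\varepsilon)\ln^2(d/\varepsilon))$ is decoded to a linear classifier $g$ with $|g(x)-f(x)|\le\varepsilon$ for all $x\in S$.*

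By the minimax theorem, a $\gamma$-weakly learnable set has a linear classifier $f$ with all margins at least $2\gamma$. Taking $\varepsilon=\gamma$ gives Theorem 1.1.

Fix a nonempty finite $S$ and write $f=\mathbb E[\mathbf h]$, where $\mathbf h$ has a finitely supported law $\pi$ on $\mathcal H$. Set
$$J=\lceil\log_4(2/\varepsilon)\rceil,\qquad\text{so that}\qquad \varepsilon/8\le4^{-J}\le\varepsilon/2 .$$
The first task is to describe a finite family that can stand in for $\mathbf h$.

**Definition 1** (Proxy). A finite family $\Phi$ of functions $\mathcal X\to[-1,1]$ is a *$v$-proxy* if there is a random $\boldsymbol\phi\in\Phi$, jointly distributed with $\mathbf h$, such that $\mathbb E|\boldsymbol\phi(x)-\mathbf h(x)|\le v$ for every $x\in S$.

The decoder builds proxies with two operations.

First, for each finite $A\subseteq\mathcal X$ and each labeling of $A$ realized by $\mathcal H$, fix in advance one hypothesis realizing it. Let $[h]_A$ be the hypothesis chosen for $h|_A$, and let $\mathcal H_A=\{[h]_A:h\in\mathcal H\}$. By the Sauer–Shelah lemma,
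$$\ln|\mathcal H_A|\le d\ln\bigl(e(1+|A|/d)\bigr).\tag{1}$$

Second, for a finite family $\Phi$, a multiset $T$ of points and $h\in\mathcal H$, put
$$\ell_T(\phi,h)=\sum_{x\in T}|\phi(x)-h(x)|,\qquad
\psi_{T,h}=\frac{\sum_{\phi\in\Phi}e^{-\ell_T(\phi,h)/2}\,\phi}{\sum_{\phi\in\Phi}e^{-\ell_T(\phi,h)/2}} .$$
Let $\Phi[T]=\{\psi_{T,h}:h\in\mathcal H\}$. This family has at most $|\mathcal H_T|$ members.

A message encodes a multiset of *records*, each consisting of a point of $S$ and a short tag. Claim A.1 gives the encoding. Below, $\operatorname{Ent}$ is Shannon entropy in nats, and $\phi_0$ is the zero function.

> **Algorithm 1: Decoder**
>
> **Input:** A multiset of records.
>
> 1. For $i=0,\dots,2J+1$, let $A_i$ be the set of points tagged $(\mathsf{base},i)$. Set $\Phi_J=\bigcup_i\mathcal H_{A_i}$.
> 2. For $j=J,\dots,2$, let $T_j$ be the multiset of points tagged $(\mathsf{coarse},j)$. Set $\Phi_{j-1}=\Phi_j[T_j]$.
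> 3. For $(\phi_1,\dots,\phi_J)\in\Omega=\Phi_1\times\dots\times\Phi_J$, sum over the records to define
> $$\theta(\phi_1,\dots,\phi_J)=\sum_{(x,\mathsf{value},s)}\frac{s\varepsilon}{80}\,\phi_J(x)-\sum_{(x,\mathsf{spread},j)}2^{-j-3}\,|\phi_j(x)-\phi_{j-1}(x)|,$$
> where $s\in\{-1,1\}$ and $j\in[J]$.
> 4. By a fixed rule, choose a distribution $q$ on $\Omega$ maximizing $\mathbb E_q[\theta]+\sum_{j=1}^J2^{-j}\operatorname{Ent}(q_j)$, where $q_j$ is the law of $(\phi_{j-1},\phi_j)$ under $q$.
> 5. **Return** $g=\mathbb E_q[\phi_J]$.

Since $\Phi_J\subseteq\mathcal H$, the output is a linear classifier.

The main difficulty is choosing the sets in Line 1. For a single distribution on $S$, the following classical result would suffice. It is the net theorem applied to disagreement sets of pairs of hypotheses, which have VC-dimension $O(d)$.

**Theorem 2.2** (Haussler and Welzl, 1987; Blumer et al., 1989). *There is a universal constant $C$ such that the following holds for every distribution $\nu$ on $S$, every $0<\delta\le1/2$ and every $n\ge C(d/\delta)\ln(1/\delta)$. With probability at least $7/8$ over $\mathbf Y\sim\nu^n$, all $h,h'\in\mathcal H$ that agree on $\mathbf Y$ satisfy $\nu(h\ne h')\le\delta$.*

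We need one set that works against a distribution chosen *after* the set. The next lemma provides it, for a truncated error.

**Lemma 2.3.** *For every finitely supported distribution $\pi$ on $\mathcal H$ and every $0<\alpha\le1$, there is a set $A\subseteq S$ of size $O((d^2/\alpha)\ln^2(2d/\alpha))$ such that every distribution $\nu$ on $S$ satisfies*
$$\mathbb E_{\mathbf h\sim\pi}\Bigl[\min\Bigl\{\alpha,\ \min_{g\in\mathcal H_A}\nu(g\ne\mathbf h)\Bigr\}\Bigr]\le\frac\alpha2 .\tag{2}$$

The idea is to sample points in batches, always from the expected distribution of the future counterexamples to (2). Meanwhile, we repeatedly perturb $\mathbf h$ on sets of small measure. Each perturbation is detected by the next batch with constant probability, and then creates a new labeling of the sampled points. The Sauer–Shelah lemma limits how often this can happen. When no perturbation is available, the decoder's representative is accurate.

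*Proof.* For an integer $L$, set
$$\delta=\frac{\alpha}{8L},\qquad r=\lceil1/\delta\rceil,\qquad D=d\log_2\bigl(e(1+Lr/d)\bigr).$$
Choose $L=\lceil C'd\ln(2d/\alpha)\rceil$, with the universal constant $C'$ large enough that $L\ge16D$. Let $n=\lceil C(d/\delta)\ln(1/\delta)\rceil$. Then $Lr+n=O((d^2/\alpha)\ln^2(2d/\alpha))$.

Suppose that every $A\subseteq S$ with $|A|\le Lr+n$ has a distribution $\nu_A$ violating (2).

*Step 1: the sampling process.* A *history of length $l$* is a sequence $P$ of $l$ batches from $S^r$. We also write $P$ for the set of points in it. For $l=L-1,\dots,0$ and each history $P$ of length $l$, we define distributions $\nu[P]$ and $\mu[P]$ on $S$ satisfying
$$\mu[P]=\mathbb E_{\mathbf Y\sim\nu[P]^n}\bigl[\nu_{P\cup\mathbf Y}\bigr],\qquad
\nu[P]=\frac{\mu[P]}{L-l}+\frac{L-l-1}{L-l}\,\mathbb E_{\mathbf B\sim\nu[P]^r}\bigl[\nu[P,\mathbf B]\bigr].$$
The last term is absent when $l=L-1$. Once the longer histories have been handled, these equations ask that $\nu[P]$ be a fixed point of a polynomial map from the simplex on $S$ to itself. Brouwer's theorem provides one.

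Let $\mathbf P_0$ be empty, and obtain $\mathbf P_{l+1}$ from $\mathbf P_l$ by appending $\mathbf B_{l+1}\sim\nu[\mathbf P_l]^r$. Run this process independently of $\mathbf h$. Write $\nu_l=\nu[\mathbf P_l]$ and $\mu_l=\mu[\mathbf P_l]$. Backward induction gives
$$(L-l)\,\nu_l=\mathbb E\Bigl[\sum_{t=l}^{L-1}\mu_t\Bigm|\mathbf P_l\Bigr].\tag{3}$$

*Step 2: the perturbations.* Let $\mathbf g_0=\mathbf h$. Given $\mathbf P_l$ and $\mathbf g_l$, call $g\in\mathcal H$ a *neighbor* if it agrees with $\mathbf g_l$ on $\mathbf P_l$ and $\nu_l(g\ne\mathbf g_l)\le\delta$. Let $U_l\subseteq S$ be the set of points where some neighbor differs from $\mathbf g_l$. Call step $l$ *active* if $\nu_l(U_l)\ge\delta$.

At an inactive step, set $W_l=\emptyset$. At an active step, select neighbors one at a time until the union $W_l\subseteq S$ of their disagreement sets with $\mathbf g_l$ has $\nu_l$-measure at least $\delta$. Then $\delta\le\nu_l(W_l)\le2\delta$. This selection follows a fixed rule and does not depend on $\mathbf B_{l+1}$.

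If $\mathbf B_{l+1}$ meets $W_l$, toss a fresh fair coin. On heads, use a fixed rule to choose as $\mathbf g_{l+1}$ a selected neighbor that differs from $\mathbf g_l$ on $\mathbf B_{l+1}$. In all other cases, set $\mathbf g_{l+1}=\mathbf g_l$.

*Step 3: few steps are active.* Condition on $\mathbf h$ and all the batches. The coin tosses then form a binary tree. If two paths first separate at step $l$, their hypotheses differ on $\mathbf B_{l+1}$, and later steps never change those values. Distinct leaves therefore give distinct labelings of $\mathbf P_L$. By (1), there are at most $2^D$ leaves.

The expected number of tosses equals the entropy of the leaf in bits, so it is at most $D$. Without the conditioning, each active step leads to a toss with probability at least $1-(1-\delta)^r\ge1/2$. Hence
$$\sum_{l=0}^{L-1}\Pr[l\text{ is active}]\le2D.\tag{4}$$

*Step 4: the perturbations cause little error.* On $S$, the hypotheses $\mathbf g_t$ and $\mathbf h$ differ only inside $\bigcup_{l<t}W_l$. Given $\mathbf P_l$, the set $W_l$ is independent of the later batches. Equations (3) and (4) thus give
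$$\frac1L\sum_{t=0}^{L-1}\mathbb E\bigl[\mu_t(\mathbf g_t\ne\mathbf h)\bigr]
\le\frac1L\sum_{l=0}^{L-1}\mathbb E\Bigl[\sum_{t>l}\mu_t(W_l)\Bigr]
\le\sum_{l=0}^{L-1}\mathbb E[\nu_l(W_l)]\le4\delta D.\tag{5}$$

*Step 5: the contradiction.* Fix $t<L$ and draw a fresh $\mathbf Y\sim\nu_t^n$. Put $\mathbf A=\mathbf P_t\cup\mathbf Y$ and $\mathbf g=[\mathbf g_t]_{\mathbf A}$. Since $\mathbf A$ is independent of $\mathbf h$ and $\mathbf g\in\mathcal H_{\mathbf A}$, the choice of $\nu_{\mathbf A}$ implies
$$\alpha/2<\mathbb E\bigl[\min\{\alpha,\nu_{\mathbf A}(\mathbf g\ne\mathbf h)\}\bigr].$$

By Theorem 2.2, $\mathbf g$ is a neighbor of $\mathbf g_t$ with probability at least $7/8$. In that event, it differs from $\mathbf h$ on $S$ only inside $U_t\cup\{\mathbf g_t\ne\mathbf h\}$. Given $\mathbf P_t$, $\mathbf g_t$ and $\mathbf h$, the expectation of $\nu_{\mathbf A}$ is $\mu_t$. At an inactive step, (3) also gives $\mu_t(U_t)\le L\nu_t(U_t)\le L\delta$. Consequently,
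$$\frac\alpha2<\frac\alpha8+\alpha\Pr[t\text{ is active}]+L\delta+\mathbb E\bigl[\mu_t(\mathbf g_t\ne\mathbf h)\bigr].$$
Averaging over $t$ and applying (4) and (5) yields
$$\frac\alpha2<\frac\alpha8+\frac{2\alpha D}{L}+L\delta+4\delta D\le\frac\alpha8+\frac\alpha8+\frac\alpha8+\frac\alpha{32},$$
a contradiction. ∎

The truncation in (2) amounts to an option to abstain at cost $\alpha$. It keeps the number of batches logarithmic in $1/\alpha$, and hence the size of $A$ nearly linear in $1/\alpha$. By minimax, we can represent half the mass of $\pi$ accurately at every point. Repeating on the remainder gives a proxy.

**Lemma 2.4.** *There are sets $A_0,\dots,A_{2J+1}\subseteq S$ such that $\Phi_J=\bigcup_i\mathcal H_{A_i}$ is a $4^{-J}$-proxy and*
$$\sum_i(i+1)|A_i|=O\Bigl(\frac{d^2}\varepsilon\ln^2\frac d\varepsilon\Bigr),\qquad \ln|\Phi_J|=O\Bigl(d\ln\frac d\varepsilon\Bigr).$$

The proof is in Appendix B.1.

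At this point, exponential weights over $\Phi_J$ would approximate $f$ after $O(\varepsilon^{-2}\ln|\Phi_J|)$ corrections. This loses a factor $\ln(d/\varepsilon)$ in the leading term. To remove it, Line 2 builds a sequence of smaller and less accurate proxies.

**Lemma 2.5.** *If $\Phi$ is a $v$-proxy with $v>0$, there is a multiset $T$ of at most $2\ln|\Phi|/v$ points of $S$ such that $\mathbb E|\psi_{T,\mathbf h}(x)-\mathbf h(x)|\le4v$ for all $x\in S$. In particular, $\Phi[T]$ is a $4v$-proxy.*

The proof is in Appendix B.2. The coarse proxies have few members, while consecutive fine proxies differ little. Line 4 exploits both facts.

**Lemma 2.6.** *Let $\Phi_J$ be any $4^{-J}$-proxy. There is a multiset of $\mathsf{coarse}$, $\mathsf{spread}$ and $\mathsf{value}$ records, with an encoding of size*
$$O\bigl(d/\varepsilon^2+\varepsilon^{-3/2}\ln|\Phi_J|\bigr),$$
*from which Lines 2–5 produce $g$ with $|g(x)-f(x)|\le\varepsilon$ for all $x\in S$.*

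The encoder simulates the decoder and adds one correction at a time. A $\mathsf{spread}$ record is added when two consecutive levels differ too much at a point. Otherwise, a $\mathsf{value}$ record is added at a point where $g$ is inaccurate. Each record lowers a potential that starts at $O(d+\sqrt\varepsilon\ln|\Phi_J|)$. Appendix B.3 has the details, and Appendix B.4 derives Theorem 2.1.

**Remark 1.** The decoder uses $\mathcal H$ only to find which labelings of the sets $A_i$ and $T_j$ are realizable, and by which representatives. Given a consistency oracle for $\mathcal H$, it can ask all these questions in one parallel round, and their number is bounded independently of $m$. This is compatible with the lower bound of da Cunha, Høgsgaard and Larsen (2024). The oracle is stronger than a weak learner, and we do not restrict the encoder.

## 3 Overview of the Lower Bound

Theorem 1.2 follows by counting messages, once we have $\Omega(d/\gamma^2)$ points on which every labeling is $\gamma$-weakly learnable. Closely related constructions appear in Alon et al. (2021) and Larsen and Ritzert (2022). We include an explicit one for completeness.

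The domain consists of about $d/2$ blocks, each with $\Theta(\gamma^{-2})$ points. A hypothesis chooses one vector from a small 4-wise independent family and uses it on every block, with a separate sign for each block. Sharing the vector keeps the class small. A fourth moment bound shows that the signs can always be chosen to give advantage $\gamma$. The proof is in Appendix C.

## 4 Conclusion

A voting classifier may need exponentially many voters, yet its margins can be reproduced up to a constant factor from polynomially many examples. When the advantage is small, but not exponentially small, the number needed is $\Theta(d/\gamma^2)$, the same as for learning.

The remaining question is whether the term $(d^2/\gamma)\ln^2(d/\gamma)$ can be removed. Doing so for constant $\gamma$ would prove the sample compression conjecture. It would also be useful to have an efficient encoder, since ours is obtained through a fixed point argument.

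## A Auxiliary Results

**Claim A.1.** *A multiset of records can be encoded as a message in which each $\mathsf{value}$ record contributes $O(1)$ to the size, and each other record with index $i$ contributes $O(i+1)$.*

*Proof.* Encode a tag by two bits for its kind, followed by either its sign or its index in terminated unary. This code is prefix-free. Let $Z$ be the set of points appearing in the records, and fix a linear order on $\mathcal X$ in advance. For each point of $Z$ in order, write its tags with multiplicity, each preceded by a $1$, and then write a $0$. ∎

For the next claim, use the notation of Algorithm 1. For any $\theta\colon\Omega\to\mathbb R$, define
$$H(q)=\sum_{j=1}^J2^{-j}\operatorname{Ent}(q_j),\qquad G(\theta)=\max_q\bigl\{\mathbb E_q[\theta]+H(q)\bigr\}.$$

**Claim A.2.** *Let $q$ attain $G(\theta)$. Let $u=\sum_ju_j$, where $u_j$ depends only on $(\phi_{j-1},\phi_j)$ and $|u_j|\le2^{-j}$. Then*
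$$G(\theta+u)\le G(\theta)+\mathbb E_q[u]+\sum_j2^j\,\mathbb E_q[u_j^2].$$

*Proof.* Every marginal $q_j$ has full support. Otherwise, mixing $q$ with weight $t$ of the uniform distribution would change the objective by $\Omega(t\ln(1/t))-O(t)$, which is positive for small $t$.

Let $q'$ be any distribution on $\Omega$. The derivative of the objective at $q$ in the direction $q'-q$ is nonpositive. Moreover, $\operatorname{Ent}(q'_j)$ equals its first-order expansion at $q_j$ minus $\operatorname{KL}(q'_j\|q_j)$. Therefore
$$\mathbb E_{q'}[\theta]+H(q')\le G(\theta)-\sum_j2^{-j}\operatorname{KL}(q'_j\|q_j).$$

The duality formula of Donsker and Varadhan (1975) states that $\mathbb E_Q[X]-\operatorname{KL}(Q\|P)\le\ln\mathbb E_P[e^X]$ on a finite space. Together with $e^z\le1+z+z^2$ for $|z|\le1$, it gives
$$\mathbb E_{q'}[u_j]-2^{-j}\operatorname{KL}(q'_j\|q_j)\le2^{-j}\ln\mathbb E_q\bigl[e^{2^ju_j}\bigr]\le\mathbb E_q[u_j]+2^j\,\mathbb E_q[u_j^2].$$
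Add these inequalities and maximize over $q'$. ∎

## B Detailed Proofs

### B.1 Proof of Lemma 2.4

Fix a law $\pi$ and $\alpha\in(0,1]$, and take $A$ from Lemma 2.3. Consider the finite game in which one player chooses a map $\sigma\colon\operatorname{supp}\pi\to\mathcal H_A\cup\{\bot\}$ and the other chooses $x\in S$. The first player pays
$$\alpha\Pr[\sigma(\mathbf h)=\bot]+\Pr\bigl[\sigma(\mathbf h)\ne\bot\text{ and }\sigma(\mathbf h)(x)\ne\mathbf h(x)\bigr].$$
Against a distribution $\nu$ on $S$, the cost of the best map is the left side of (2). By minimax, some randomized map has expected cost at most $\alpha/2$ at every $x$. This map abstains, meaning that it returns $\bot$, with probability at most $1/2$. At each $x$, the probability that it returns a hypothesis disagreeing with $\mathbf h$ is at most $\alpha/2$.

Set $\tau=4^{-J}/2$ and $\alpha_i=(\tau/4)(3/2)^i$ for $0\le i\le2J+1$. Then $\alpha_i\le1/4$. At stage $i$, apply the preceding paragraph with $\alpha_i$ to the law of $\mathbf h$ conditioned on all earlier stages abstaining. Call the resulting set $A_i$. If the conditioning event has probability zero, take $A_i=\emptyset$.

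Let $\boldsymbol\phi$ be the first hypothesis returned, or an arbitrary member of $\Phi_J$ if all stages abstain. Stage $i$ is reached with probability at most $2^{-i}$. For every $x\in S$, it follows that
$$\Pr[\boldsymbol\phi(x)\ne\mathbf h(x)]\le2^{-2J-2}+\sum_i2^{-i}\frac{\alpha_i}2\le\frac\tau2+\frac\tau8\sum_{i\ge0}(3/4)^i=\tau.$$
Thus $\Phi_J$ is a proxy with parameter $2\tau=4^{-J}$.

Lemma 2.3 gives $|A_i|=O\bigl((2/3)^i(d^2/\varepsilon)\ln^2(d/\varepsilon)\bigr)$, which implies the first size bound. The second follows from (1) and $J=O(\ln(1/\varepsilon))$. ∎

### B.2 Proof of Lemma 2.5

Let $\boldsymbol\phi$ witness that $\Phi$ is a $v$-proxy, and define
$$V(T)=\mathbb E\Bigl[\ln\sum_{\phi\in\Phi}e^{-\ell_T(\phi,\mathbf h)/2}\Bigr]+\frac12\,\mathbb E\bigl[\ell_T(\boldsymbol\phi,\mathbf h)\bigr].$$
We have $V(\emptyset)=\ln|\Phi|$. Keeping only the summand $\phi=\boldsymbol\phi$ shows that $V(T)\ge0$.

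Suppose that $\mathbb E|\psi_{T,\mathbf h}(x)-\mathbf h(x)|>4v$ for some $x\in S$, and add $x$ to $T$. The second term of $V$ increases by at most $v/2$.

For the first term, we use $e^{-z/2}\le1-z/4$ on $[0,2]$. Since $|\phi(x)-h(x)|=1-h(x)\phi(x)$ is affine in $\phi$, the first term changes by at most
$$\mathbb E\Bigl[\ln\Bigl(1-\tfrac14|\psi_{T,\mathbf h}(x)-\mathbf h(x)|\Bigr)\Bigr]<-v.$$
Each addition lowers $V$ by more than $v/2$, so there are at most $2\ln|\Phi|/v$ additions. ∎

### B.3 Proof of Lemma 2.6

*The sequence of proxies.* For $j=J,\dots,2$, apply Lemma 2.5 to $\Phi_j$ with $v=4^{-j}$ to obtain $T_j$. Let $\boldsymbol\phi_J$ witness that $\Phi_J$ is a proxy. Put $\boldsymbol\phi_{j-1}=\psi_{T_j,\mathbf h}\in\Phi_{j-1}$ for $j\ge2$, and $\boldsymbol\phi_0=0$. Then $\mathbb E|\boldsymbol\phi_j(x)-\mathbf h(x)|\le4^{-j}$ for all $0\le j\le J$ and $x\in S$.

Let $p$ be the law of $(\boldsymbol\phi_1,\dots,\boldsymbol\phi_J)$ on $\Omega$, and write $\Delta_{j,x}=\phi_j(x)-\phi_{j-1}(x)$. For all $j\in[J]$ and $x\in S$,
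$$\mathbb E_p|\Delta_{j,x}|\le5\cdot4^{-j},\qquad \bigl|\mathbb E_p[\phi_J(x)]-f(x)\bigr|\le\varepsilon/2.\tag{6}$$

*Their sizes.* Set $a_j=\ln|\Phi_j|/d$ and $K=\sum_{j=1}^J2^{-j}a_j$. We have $|T_j|\le2d\,4^ja_j$. For $j\ge2$, inequality (1) therefore gives
$$a_{j-1}\le1+\ln(1+2\cdot4^ja_j)\le1+\ln\bigl(8\cdot4^j(1+a_j/4)\bigr)\le5j+a_j/4.$$
Multiplying by $2^{1-j}$ and summing gives $K\le2^{-J}a_J+15+K/2$. Hence
$$dK=O\bigl(d+\sqrt\varepsilon\ln|\Phi_J|\bigr),\qquad \sum_j|T_j|\le2\cdot8^JdK.\tag{7}$$

*The corrections.* Define the potential $\Psi(\theta)=G(\theta)-\mathbb E_p[\theta]$. It satisfies $\Psi(\theta)\ge H(p)\ge0$. With $a_0=0$, its initial value satisfies
$$\Psi(0)\le d\sum_{j=1}^J2^{-j}(a_{j-1}+a_j)\le\tfrac32\,dK.$$
Starting from $\theta=0$, the encoder computes the decoder's distribution $q$ and applies the first available case below. It repeats until neither case applies.

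**Case 1.** Some $j$ and $x\in S$ satisfy $M:=\mathbb E_q|\Delta_{j,x}|>10\cdot4^{-j}$.

Add the record $(x,\mathsf{spread},j)$, which adds $u=-2^{-j-3}|\Delta_{j,x}|$ to $\theta$. By (6), $\mathbb E_p|\Delta_{j,x}|<M/2$. Also $|\Delta_{j,x}|\le2$, so $\mathbb E_q[\Delta_{j,x}^2]\le2M$. Claim A.2 gives
$$\Psi(\theta+u)-\Psi(\theta)\le-\frac{2^{-j}M}{16}+\frac{2^{-j}M}{32}\le-\frac{8^{-J}}4.$$

**Case 2.** Case 1 does not apply, and some $x\in S$ satisfies $\bigl|\mathbb E_p[\phi_J(x)]-\mathbb E_q[\phi_J(x)]\bigr|>\varepsilon/2$.

Let $s$ be the sign of this difference and put $\eta=\varepsilon/80$. Add the record $(x,\mathsf{value},s)$, which adds $u=s\eta\,\phi_J(x)=\sum_js\eta\,\Delta_{j,x}$ to $\theta$. Since $2\eta\le4^{-J}\le2^{-j}$, Claim A.2 applies. The failure of Case 1 gives $\mathbb E_q[\Delta_{j,x}^2]\le20\cdot4^{-j}$ for all $j$, so
$$\Psi(\theta+u)-\Psi(\theta)\le-\frac{\eta\varepsilon}2+20\eta^2\sum_{j=1}^J2^{-j}\le-\frac{\varepsilon^2}{320}.$$

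The process therefore stops after $O(8^JdK)$ $\mathsf{spread}$ records and $O(dK/\varepsilon^2)$ $\mathsf{value}$ records. The final $\theta$ depends only on the multiset of records, so the decoder obtains the final $q$. Since neither case applies to this $q$, (6) gives $|g(x)-f(x)|\le\varepsilon$ on $S$.

Finally, $J8^J=O(\varepsilon^{-3/2}\ln(1/\varepsilon))=O(\varepsilon^{-2})$. By Claim A.1 and (7), the encoding has size
$$O\bigl(J8^JdK+dK/\varepsilon^2\bigr)=O\bigl(d/\varepsilon^2+\varepsilon^{-3/2}\ln|\Phi_J|\bigr).\qquad∎$$

### B.4 Proof of Theorem 2.1

Send the sets of Lemma 2.4 as $\mathsf{base}$ records, together with the records of Lemma 2.6. By Claim A.1, the message has size
$$O\Bigl(\frac d{\varepsilon^2}+\frac d{\varepsilon^{3/2}}\ln\frac d\varepsilon+\frac{d^2}\varepsilon\ln^2\frac d\varepsilon\Bigr).$$
The middle term is the geometric mean of $d/\varepsilon^2$ and $(d/\varepsilon)\ln^2(d/\varepsilon)$, so it is absorbed by the other two. ∎

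### B.5 Proof of Theorem 1.3

If $m<1/\gamma$, send all of $S$ with its labels, using one bit to signal this case. Otherwise, take $\varepsilon=\gamma$ and let $f=\mathbb E[\mathbf h]$ have all margins at least $2\gamma$. We replace Line 1 by a different construction of a $4^{-J}$-proxy.

Set $\tau=4^{-J}/64$ and $n=\lceil C(d/\tau)\ln(1/\tau)\rceil=O((d/\gamma)\ln m)$. Call $Y\in S^n$ *bad for $x$* if $\Pr\bigl[[\mathbf h]_Y(x)\ne\mathbf h(x)\bigr]>8\tau$.

For every distribution $\nu$ on $S$, Theorem 2.2 and Markov's inequality provide a $Y$ that is bad on a set of $\nu$-measure at most $1/8$. By minimax, some distribution over $Y$ is bad for each fixed $x$ with probability at most $1/8$. Draw $R=\lceil32\ln(2m)\rceil$ times from it. By Hoeffding's inequality and a union bound, there are $Y_1,\dots,Y_R$ such that at most $R/4$ of them are bad for any $x\in S$.

For $h\in\mathcal H$, let $\phi_h$ be the majority vote of $[h]_{Y_1},\dots,[h]_{Y_R}$, with ties resolved to $1$. If $\phi_{\mathbf h}(x)\ne\mathbf h(x)$, then at least $R/4$ of the $Y_i$ that are not bad for $x$ give the wrong value. The expected number of these is at most $8\tau R$. Thus $\Pr[\phi_{\mathbf h}(x)\ne\mathbf h(x)]\le32\tau$, and $\Phi_J=\{\phi_h:h\in\mathcal H\}$ is a $4^{-J}$-proxy.

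The function $\phi_h$ is determined by $h|_S$, so $\ln|\Phi_J|=O(d\ln m)$. Sending the $Y_i$ as $\mathsf{base}$ records costs $O(nR^2)=O((d/\gamma)\ln^3m)$. Lemma 2.6 adds
$$O\bigl(d/\gamma^2+d\gamma^{-3/2}\ln m\bigr)=O\bigl(d/\gamma^2+(d/\gamma)\ln^2m\bigr).$$
The decoded function has margins at least $\gamma$ on $S$, so its sign recovers all the labels. ∎

## C Lower Bound

*Proof of Theorem 1.2.* Let $b$ be the largest power of two with $b\le1/(12\gamma^2)$. Since $\gamma\le1/5$, we have $b\ge2$. Evaluate a uniformly random polynomial of degree at most three over $\mathbb F_b$ at every field element. Map half the field to $1$ and the other half to $-1$. This gives a vector $\mathbf v\in\{-1,1\}^b$ with unbiased, 4-wise independent coordinates and at most $b^4$ possible values.

Let $s=\lfloor d/2\rfloor$ and $\mathcal X=[s]\times[b]$. Let $\mathcal H$ consist of the functions $(i,j)\mapsto\sigma_iv_j$, where $\sigma\in\{-1,1\}^s$ and $v$ is a possible value of $\mathbf v$. Its VC-dimension is at most
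$$\log_2|\mathcal H|\le s+4\log_2b\le d/2+8\log_2(1/\gamma)\le d.$$

Fix any labeling $c$ and any distribution $\nu$ on $\mathcal X$. Write $\nu_i=(\nu(i,j))_{j\in[b]}$ and $\mathbf Z_i=\sum_j\nu(i,j)c(i,j)\mathbf v_j$. By 4-wise independence, $\mathbb E[\mathbf Z_i^2]=\|\nu_i\|_2^2$ and $\mathbb E[\mathbf Z_i^4]\le3\|\nu_i\|_2^4$. Hölder's inequality then gives
$$\mathbb E|\mathbf Z_i|\ge\frac{\|\nu_i\|_2}{\sqrt3}\ge\frac{\|\nu_i\|_1}{\sqrt{3b}}.$$
Some value $v$ therefore has $\sum_i|Z_i|\ge1/\sqrt{3b}\ge2\gamma$. Choosing $\sigma_i$ with $\sigma_iZ_i=|Z_i|$ yields a hypothesis with error at most $1/2-\gamma$ under $\nu$.

Every labeling of the $N=sb=\Omega(d/\gamma^2)$ points is thus $\gamma$-weakly learnable, and distinct labelings need distinct messages. For $1\le k\le N$, there are at most $2(4eN/k)^k$ messages of size at most $k$, even if the labels of the retained points are included for free. This count is at least $2^N$ only if $k=\Omega(N)$. ∎
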